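# The best convergence factor of inner–outer iterations applied to a system of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $Ax+g(x)=0$, where $A$ is symmetric with spectrum in $[\mu,L]$ and $g$ has Lipschitz constant $\alpha<\mu$. For deterministic methods which use only values of $g$ and at most $l$ products with $A$ after each value, we determine exactly the best convergence factor, in the worst case over all such problems and all dimensions. It is the larger of $\alpha/\mu$ and an explicit expression in a Jacobi elliptic function of $l$. If $g$ is a gradient or a symmetric affine map, the same formula holds with $\alpha/\mu$ replaced by a smaller constant. The lower bound also covers unequal numbers of inner iterations, provided that they are prescribed in advance. The factor is attained by a short recurrence.

*Keywords:* Inner–outer iteration, PCG method, nonlinear equations, lower bounds, elliptic functions.

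## 1. Introduction

In [1], Chen and Yamamoto applied the quasi-Newton iteration

$$(A+\phi(x_k))(x_{k+1}-x_k)=-F(x_k),\quad k\geqslant0, \tag{1.1}$$

to the equation

$$F(x)=Ax+g(x)=0,\quad x\in\mathbb R^n, \tag{1.2}$$

where $g$ may be nondifferentiable and $\phi(x_k)$ is formed from two successive values of $g$. They solved (1.1) by the preconditioned conjugate gradient (PCG) method, and estimated condition numbers from spectral bounds for $A$ and a norm bound for $\phi$. They recorded the work as $k[l_1,\dots,l_k]$, meaning $k$ outer steps with $l_j$ inner iterations in the $j$th step.

In this paper, we ask how small an error any method can guarantee with this amount of work and with bounds of this kind. Let $0<\alpha<\mu<L$, let $A$ be symmetric with $\mu I\leqslant A\leqslant LI$, and let $\|\cdot\|$ be the Euclidean norm. We consider three classes of functions $g$:

(1) $G_1$: $\|g(x)-g(y)\|\leqslant\alpha\|x-y\|$ for all $x,y$;

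(2) $G_2$: $g\in G_1$ and $g$ is a gradient, as is the case if $g(x)=(g_i(x_i))$;

(3) $G_3$: $g(x)=Ex-b$ with $E=E^t$ and $\|E\|\leqslant\alpha$.

In each case (1.2) has a unique solution $x^*$. We take the initial point as the origin.

A *method of type* $k[l_1,\dots,l_k]$ performs $k$ steps. In the $j$th step it evaluates $g$ once and then multiplies $A$ by at most $l_j$ vectors. The arguments and the final result $x_k$ may be arbitrary deterministic functions of the earlier answers and of $n,\alpha,\mu,L$. The iteration (1.1), with at most $l_j$ conjugate gradient iterations in its $j$th step, is of this type. The *worst-case error* on $G_\nu$ is the least $\epsilon$ such that $\|x_k-x^*\|\leqslant\epsilon\|x^*\|$ for all $n$, all $A$ as above and all $g\in G_\nu$.

Put

$$\chi_0=\sqrt{\frac{\mu-\alpha}{\mu+\alpha}},\qquad \gamma_1=\frac\alpha\mu,\qquad\gamma_2=1-\chi_0,\qquad\gamma_3=\frac{1-\chi_0}{1+\chi_0},$$

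so that $\gamma_1>\gamma_2>\gamma_3$. In our notation, $\chi_0^{-2}$ is the bound for $\kappa(A^{-1}(A+\phi))$ in [1, Theorem 3]. Let sn, cn, dn and $\operatorname{cd}=\operatorname{cn}/\operatorname{dn}$ be the Jacobi functions with modulus $\chi$ and quarter period $K$, where $\chi$ and $\theta\in(0,K)$ are defined by

$$\chi^2=\frac{(\mu-\alpha)(L+\alpha)}{(\mu+\alpha)(L-\alpha)},\qquad \operatorname{sn}^2\theta=\frac{\mu+\alpha}{L+\alpha}.$$

Then $\chi_0<\chi<1$. For real $l\geqslant0$ put

$$\rho(l)=\frac{1-\chi\operatorname{sn}\zeta}{1+\chi\operatorname{sn}\zeta},\qquad\zeta=\min(l\theta,K). \tag{1.3}$$

We shall prove that, for every integer $l\geqslant1$, the best convergence factor per outer step on $G_\nu$, over all types with $l_1+\dots+l_k\leqslant kl$, is exactly

$$R_\nu(l)=\max\{\gamma_\nu,\rho(l)\},\qquad\nu=1,2,3. \tag{1.4}$$

The best factors are known when only one kind of operation is counted. For $A=\mu I$, the factors $\gamma_1$, $\gamma_2$ and $\gamma_3$ are attained by the Picard iteration, the triple momentum method [10] and the Chebyshev iteration, respectively. Lower bounds for linear problems go back to Nemirovsky [7], and the optimality of $\gamma_2$ is due to Drori and Taylor [2]. The number

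$$\rho(1)=\frac{\sqrt{L-\alpha}-\sqrt{\mu-\alpha}}{\sqrt{L-\alpha}+\sqrt{\mu-\alpha}}$$

is the Chebyshev factor for $A-\alpha I$. These results give the lower bound $\max\{\gamma_\nu,\rho(1)^l\}$.

For two kinds of operations, Golub and Overton [4] and Giladi, Golub and Keller [3] studied the inner accuracy in a particular method, the inexact Chebyshev iteration. The sliding methods of Lan and Ouyang [6] and Kovalev et al. [5] bound both counts at once, for more general sums. The bounds in [5] for minimization match the two separate lower bounds up to constant factors in the numbers of operations. To our knowledge, the exact relation between the two counts has not been determined. Formula (1.4) determines it for (1.2). Since $\rho(l)>\rho(1)^l$ for $l\geqslant2$, it also shows that the separate lower bounds cannot in general be attained together by a method of the above type.

We first construct, in Section 2, an iteration with the factor (1.4). In Section 3 we construct problems on which no method does better, and count the operations. In Section 4 the formulas are evaluated for the example of [1].

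## 2. Construction of an optimal iteration

For simplicity, we write $c=\frac12(L+\mu)$ and $d=\frac12(L-\mu)$. We shall use the identities

$$L\mu-\alpha^2-2\alpha d=(\mu-\alpha)(L+\alpha),\qquad L\mu-\alpha^2+2\alpha d=(\mu+\alpha)(L-\alpha). \tag{2.1}$$

Let $l\geqslant1$ be an integer with $l\theta<K$, and put $\Gamma=1/\rho(l)$ and $\tau=\alpha\Gamma$. For $|\zeta|<K$ define

$$v(\zeta)=\left(\alpha\,\frac{1+\chi\operatorname{sn}\zeta}{1-\chi\operatorname{sn}\zeta}\right)^{1/2},\qquad r(\zeta)=\sqrt{(\mu-\alpha)(L+\alpha)}\,\operatorname{cd}\zeta .$$

Let $v_i$ and $r_i$, $0\leqslant i\leqslant l$, be their values at $\zeta=(2i-l)\theta$, and put $t_i=v_{i-1}v_i$. Then

$$0<v_0<\dots<v_l,\qquad v_iv_{l-i}=\alpha,\qquad v_l^2=\Gamma^2v_0^2=\tau,\qquad r_i=r_{l-i}>0. \tag{2.2}$$

These sequences give both the parameters of the iteration and the worst problems.

**Lemma 1.** *For $1\leqslant i\leqslant l$ we have*

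$$t_i^2+\alpha^2+d(v_{i-1}^2+v_i^2)=2ct_i, \tag{2.3}$$

$$d\frac{v_i}{v_{i-1}}-(c-t_i)=r_{i-1},\qquad (c-t_i)-d\frac{v_{i-1}}{v_i}=r_i. \tag{2.4}$$

**Proof.** Let $-K<\zeta<\zeta'=\zeta+2\theta<K$. The addition formulas [11, Chapter 22] give $\operatorname{cn}2\theta=(d-\alpha)/c$, $\operatorname{dn}2\theta=(d+\alpha)/c$ and

$$\operatorname{dn}2\theta=\operatorname{dn}\zeta\operatorname{dn}\zeta'+\chi^2\operatorname{sn}\zeta\operatorname{sn}\zeta'\operatorname{cn}2\theta .$$

Write $v=v(\zeta)=\sqrt\alpha\,e^{\psi}$, $v'=v(\zeta')=\sqrt\alpha\,e^{\psi'}$ and $t=vv'$. Then $\tanh\psi=\chi\operatorname{sn}\zeta$ and $\cosh\psi=1/\operatorname{dn}\zeta$. Dividing the last display by $\operatorname{dn}\zeta\operatorname{dn}\zeta'$, we obtain

$$\alpha\cosh(\psi+\psi')+d\cosh(\psi'-\psi)=c.$$

This is $t^2+\alpha^2+d(v^2+v'^2)=2ct$, which proves (2.3).

Put $p=dv'/v-(c-t)$ and $q=(c-t)-dv/v'$. Completing the square in $v'$ in the relation just proved, and using (2.1), we have

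$$p^2=L\mu-\alpha^2-d(v^2+\alpha^2v^{-2})=r(\zeta)^2 .$$

Similarly, $q^2=r(\zeta')^2$. Hence $p$ and $q$ do not vanish as $\zeta$ varies. At $\zeta=-\theta$ we have $p-q=t-\alpha^2/t=0$ and $p+q=d(v'/v-v/v')>0$. Thus both are always positive, and (2.4) follows. □

We now fix $\nu$ and define

$$(a,b_1,b_2)=\begin{cases}(\sqrt{\Gamma^2-1},\,0,\,0),&\nu=1,\\ (\Gamma,\,0,\,1/\Gamma),&\nu=2,\\ (\Gamma,\,1,\,1),&\nu=3.\end{cases}$$

In each case $(a+b_1)(a-b_2)=\Gamma^2-1$. Put

$$P(u)=\alpha(u-x^*)+g(u)-g(x^*),\qquad T(u)=\alpha(u-x^*)-g(u)+g(x^*).$$

Then $(P(u),T(u))\geqslant0$ by the Lipschitz condition. For $\nu=2$, the function $D$ below is of the kind used in [9,10].

**Lemma 2.** *If $g\in G_\nu$, there is a function $D$ with $0\leqslant D(u)\leqslant(P(u),T(u))$ such that, for all $u,u'$,*

$$\Gamma^2D(u')-D(u)\leqslant\big(aP(u')+b_1P(u),\ aT(u')-b_2T(u)\big). \tag{2.5}$$

**Proof.** For $\nu=1$, take $D=0$. For $\nu=3$, take $D=(P,T)$. Then (2.5) is an equality, since $(P(u'),T(u))=(P(u),T(u'))$ by the symmetry of $E$.

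For $\nu=2$, write $P=\nabla\varphi$ with $\varphi(x^*)=0$. The function $\varphi$ is convex and its gradient has Lipschitz constant $2\alpha$. Hence [8, Theorem 2.1.5]

$$\varphi(u)\geqslant\varphi(u')+(P(u'),u-u')+\frac1{4\alpha}\|P(u)-P(u')\|^2 .$$

With $D=2\alpha\varphi-\frac12\|P\|^2$, this becomes

$$D(u')-D(u)\leqslant(P(u'),T(u')-T(u)).$$

Taking $u'=x^*$ gives $D\geqslant0$, and taking $u=x^*$ gives $D(u')\leqslant(P(u'),T(u'))$. Adding $\Gamma^2-1$ times the latter inequality to the displayed one, we obtain (2.5). □

The iteration keeps approximations $x$ and $z$ to $x^*$, an approximation $y$ to $Ax^*$, the product $Az$, and the last pair $u$, $g(u)$. Primes denote new values.

*Start.* Put $u=z=0$, $y=-g(0)$ and $x=y/c$.

*Inner steps.* For $i=1,\dots,l$, with $\omega_i=v_{i-1}/v_i$:

$$\begin{aligned}
z'&=x+\frac{\omega_i}{d}\{c(z-x)+y-Az\},\\
\Delta&=\frac1{r_i}\{c(z'-x)+y-Az'-d\omega_i(z-x)\},\\
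x'&=x+\Delta,\qquad y'=y+t_i\Delta .
\end{aligned} \tag{2.6}$$

*Outer update.* With $\hat P(u)=\alpha(u-x)+g(u)+y$ and $\hat T(u)=\alpha(u-x)-g(u)-y$:

$$\begin{aligned}
u'&=x+\frac{b_2\hat T(u)-b_1\hat P(u)}{2\alpha a},\qquad w=a\hat P(u')+b_1\hat P(u),\\
x'&=x+\beta_1w,\qquad y'=y+\beta_2w .
\end{aligned} \tag{2.7}$$

Then return to the inner steps. The constants $\beta_1,\beta_2$ solve

$$\begin{pmatrix}\tau L\mu/d-\tau^2&-\tau c/d\\-\tau c/d&\Gamma^2+\tau/d\end{pmatrix}\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix}=\frac12\begin{pmatrix}\alpha(b_1+b_2)\\b_2-b_1-2a\end{pmatrix}, \tag{2.8}$$

whose matrix will be seen to be positive definite. Let $x_k$ be the value of $x$ after the $k$th group of inner steps. Each inner step needs one new product $Az'$, so that the method is of type $k[l,\dots,l]$.

**Theorem 3.** *Let $g\in G_\nu$ and let $l\geqslant1$ be an integer.*

(i) *If $\rho(l)\geqslant\gamma_\nu$, then $l\theta<K$ and*

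$$\|x_k-x^*\|\leqslant\frac{\tau+d}{\sqrt{\mu^2-\alpha^2}}\,\rho(l)^k\|x^*\|,\quad k\geqslant1. \tag{2.9}$$

(ii) *If $\rho(l)<\gamma_\nu$, then the same iteration, with $L$ replaced by a suitable larger number, satisfies $\|x_k-x^*\|\leqslant C\gamma_\nu^k\|x^*\|$, where $C$ depends only on $\alpha,\mu,L,l,\nu$.*

**Proof.** (i) Since $\gamma_\nu\geqslant\gamma_3>(1-\chi)/(1+\chi)$, we have $l\theta<K$. Put $J=(cI-A)/d$, so that $J=J^t$ and $\|J\|\leqslant1$. Let

$$e=x-x^*,\qquad\eta=y-Ax^*,\qquad f=z-x^*,\qquad\xi=(ce-\eta)/d,$$

and define

$$Q_v(e,\eta)=\|\eta\|^2-\alpha^2\|e\|^2+dv^2(\|\xi\|^2-\|e\|^2),$$

$$W_v=Q_v(e,\eta)+dv^2(\|f\|^2-\|Jf\|^2).$$

We first show that the inner steps conserve $W$. Write $v,v',t$ for $v_{i-1},v_i,t_i$. From (2.3), we have

$$Q_v=\|\eta-te\|^2+d\|v\xi-v'e\|^2,\qquad Q_{v'}=\|\eta-te\|^2+d\|v'\xi-ve\|^2. \tag{2.10}$$

Since $c(z-x)+y-Az=d(Jf-\xi)$, it follows from (2.6) and (2.4) that

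$$v\xi-v'e=vJf-v'f',\qquad v'\xi'-ve'=v'Jf'-vf,\qquad\eta'-te'=\eta-te .$$

Hence $W_v$ before the step and $W_{v'}$ after it are both equal to

$$\|\eta-te\|^2+d\{v^2\|f\|^2-2t(Jf,f')+v'^2\|f'\|^2\}.$$

Moreover, the two linear forms in the first identity of (2.10) are independent, because $r_{i-1}\neq0$. The matrix in (2.8) is that of $\Gamma^2Q_{v_0}$, and is therefore positive definite.

Next, we consider the outer update. We have $P=\hat P+\alpha e-\eta$ and $T=\hat T+\alpha e+\eta$, and the choice of $u'$ gives $a\hat T(u')-b_2\hat T(u)=-w$. Put

$$X=(a+b_1)(\eta-\alpha e),\qquad Y=(a-b_2)(\eta+\alpha e),$$

$$\Psi(e,\eta,w)=Q_{v_l}(e,\eta)+(w-X,w-Y).$$

Then (2.5) reads

$$\Psi(e,\eta,w)+\Gamma^2D(u')\leqslant Q_{v_l}(e,\eta)+D(u). \tag{2.11}$$

We claim that the quadratic form $\Psi$ is nonnegative. Put $\lambda=\frac12(X-Y)$. Since $(w-X,w-Y)\geqslant-\|\lambda\|^2$, it suffices to show that $Q_{v_l}\geqslant\|\lambda\|^2$. From $v_l^2=\tau$, we obtain

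$$Q_{v_l}=\frac\tau d\|\eta-\mu e\|^2+\|\eta-\tau e\|^2+H\|e\|^2,\qquad H=\mu^2-\alpha^2-(\tau-\mu)^2. \tag{2.12}$$

Here $H\geqslant0$, because $\alpha<\tau\leqslant\alpha/\gamma_3=\mu+\sqrt{\mu^2-\alpha^2}$.

If $\nu=3$, then $\lambda=\eta-\tau e$ and the claim follows. If $\nu=1$, then $\|\lambda\|^2=(\tau^2-\alpha^2)\|e\|^2$, and $H-(\tau^2-\alpha^2)=2\tau(\mu-\tau)\geqslant0$ since $\Gamma\leqslant1/\gamma_1$. If $\nu=2$, then $2\Gamma\lambda=(\eta-\tau e)-(2\Gamma+1)(\Gamma-1)\alpha e$. The Cauchy–Schwarz inequality with weights $1$ and $4\Gamma^2-1$ gives

$$\|\lambda\|^2\leqslant\|\eta-\tau e\|^2+H'\|e\|^2,\qquad H'=\frac{\alpha^2(2\Gamma+1)(\Gamma-1)^2}{2\Gamma-1}.$$

Furthermore,

$$H-H'=\frac{2\tau}{2\Gamma-1}\{(\mu-\alpha)\Gamma^2-(\mu+\alpha)(\Gamma-1)^2\}\geqslant0,$$

since $1-1/\Gamma\leqslant\chi_0$. This proves the claim.

Now $\Psi(e,\eta,0)=Q_{v_l}+(\Gamma^2-1)(\|\eta\|^2-\alpha^2\|e\|^2)=\Gamma^2Q_{v_0}(e,\eta)$. Completing the square by means of (2.8), we have

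$$\Psi(e,\eta,w)=\Gamma^2Q_{v_0}(e+\beta_1w,\eta+\beta_2w)+\beta_0\|w\|^2$$

with a constant $\beta_0$, which is nonnegative by the claim. The outer update does not change $f$, and $\Gamma^2v_0^2=v_l^2$. By (2.11), therefore, $W_{v_0}+D$ after the update is at most $\Gamma^{-2}$ times $W_{v_l}+D$ before it.

At the start we have $f=-x^*$, $\xi=Jf$ and $D(0)\leqslant\alpha^2\|x^*\|^2-\|\eta\|^2$, so that

$$W_{v_0}+D\leqslant(\alpha^2+dv_0^2)\|x^*\|^2=\Gamma^{-2}\tau(\tau+d)\|x^*\|^2 .$$

Hence $Q_{v_l}\leqslant\Gamma^{-2k}\tau(\tau+d)\|x^*\|^2$ after the $k$th group of inner steps. Minimizing (2.12) over $\eta$, we also have

$$Q_{v_l}\geqslant\left(\frac{\tau(\tau-\mu)^2}{\tau+d}+H\right)\|e\|^2\geqslant\frac{\tau(\mu^2-\alpha^2)}{\tau+d}\|e\|^2 .$$

This proves (2.9).

(ii) The number $\rho(l)$ depends continuously on $L$. As $L\to\infty$, we have $\chi\to\chi_0$ and $\theta\to0$, so that $\rho(l)\to1$. Hence we may increase $L$ until $\rho(l)=\gamma_\nu$ and apply (i). □

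## 3. Lower bounds for the error and number of operations

By a *call* we mean an evaluation of $g$ or a product with $A$. The following lemma is Nemirovsky's resisting oracle argument (see [2,7]), written for two kinds of calls.

**Lemma 4.** *Suppose that a deterministic method makes $s$ calls. Let $(A,g)$, $g\in G_\nu$, be a problem in $\mathbb R^{n_0}$ with solution $x^*$. Let $\{0\}=U_0\subset\dots\subset U_s$ be subspaces such that the operator of the $i$th call maps $U_{i-1}$ into $U_i$. If $n\geqslant n_0+s+1$, there is a problem of the same class in $\mathbb R^n$, with a solution of norm $\|x^*\|$, on which the error of the method is at least $\operatorname{dist}(x^*,U_s)$.*

**Proof.** For a linear isometry $Z:\mathbb R^{n_0}\to\mathbb R^n$, put $\tilde A=\mu I+Z(A-\mu I)Z^t$ and $\tilde g(x)=Zg(Z^tx)$. This problem is in the same class and has the solution $Zx^*$. Let $w_i$ be the argument of the $i$th call, $w_{s+1}$ the result, and $U_{s+1}=\mathbb R^{n_0}$.

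We construct $Z$ successively. Suppose that $Z$ is defined on $U_{i-1}$ and that $w_1,\dots,w_i$ are determined. Extend $Z$ to $U_i$ so that $Z(U_i\cap U_{i-1}^\perp)$ is orthogonal to $w_1,\dots,w_i$. The assumption on $n$ permits this. For all later extensions of this kind, $Z^tw_i$ is the same vector of $U_{i-1}$. Hence, for $i\leqslant s$, the $i$th answer and $w_{i+1}$ are determined. Finally, $Z^tw_{s+1}\in U_s$ and $\|w_{s+1}-Zx^*\|\geqslant\|Z^tw_{s+1}-x^*\|$. □

The proof also permits $U_i$ to be chosen after the kind of the $i$th call is known.

We shall construct a tridiagonal matrix $A$ and a block diagonal matrix $E$. A product with $A$ will reach at most one new coordinate, while the values of $g$ after the first will reach none.

A *node* consists of numbers $t$, $m>0$, $p^\pm$ and $q^\pm$ satisfying

$$(t-\mu)m=p^+-p^-,\qquad(L-t)m=q^++q^-. \tag{3.1}$$

We require that either $p^-=q^-=0$ or $0<p^-<q^-$, and that either $p^+=q^+=0$ or $p^+,q^+>0$. The *inflow* and the *outflow* of the node are

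$$\left(\frac1{p^-}-\frac1{q^-}\right)^{-1}\quad\text{and}\quad\left(\frac1{p^+}+\frac1{q^+}\right)^{-1},$$

respectively, with the value $0$ for a zero pair. Two special nodes will be used:

(1) a *source*: $\mu<t<L$, $p^-=q^-=0$, with outflow $m(t-\mu)(L-t)/(2d)$;

(2) a *sink*: $t<\mu$, $p^+=q^+=0$, with inflow $m(\mu-t)(L-t)/(2d)$.

A *chain* is a finite sequence of nodes in which each outflow equals the next inflow.

**Lemma 5.** *Suppose that a chain begins with a source and ends with a sink, and put $x^*=(\sqrt{m_i})$. Then there is a symmetric tridiagonal M-matrix $A$ with $\mu I\leqslant A\leqslant LI$ and $(Ax^*)_i=t_ix_i^*$.*

**Proof.** If the flow from node $i$ to node $i+1$ is zero, put $f_i=0$. Otherwise define $f_i>0$ by

$$\frac1{f_i}=\frac1{q_i^+}+\frac1{q_{i+1}^-}=\frac1{p_{i+1}^-}-\frac1{p_i^+}. \tag{3.2}$$

For $x=(\sqrt{m_i}\,w_i)$, define $A$ by

$$(Ax,x)=\sum t_im_iw_i^2+\sum f_i(w_i-w_{i+1})^2 .$$

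Then $A$ has nonpositive off-diagonal elements and $(Ax^*)_i=t_ix_i^*$. From (3.1),

$$((A-\mu I)x,x)=\sum\{f_i(w_i-w_{i+1})^2+p_i^+w_i^2-p_{i+1}^-w_{i+1}^2\},$$

$$((LI-A)x,x)=\sum\{q_i^+w_i^2+q_{i+1}^-w_{i+1}^2-f_i(w_i-w_{i+1})^2\}.$$

The terms belonging to a zero flow vanish. The others are nonnegative by (3.2) and the Cauchy–Schwarz inequality. □

**Lemma 6.** *For each integer $l\geqslant1$ and each $\Phi>0$, there is a chain of at most $l$ nodes with first inflow $\Phi$, last outflow $\rho(l)^2\Phi$ and*

$$\sum(t_i^2-\alpha^2)m_i=0. \tag{3.3}$$

**Proof.** The numbers $m,p^\pm,q^\pm$ may be multiplied by a common positive factor. Hence it suffices to obtain (3.3) and the ratio $\rho(l)^2$ of the flows.

First, let $l\theta<K$. With $v_i,r_i,t_i$ from Section 2, put $g_i=1/(v_ir_i)$ and, for $1\leqslant i\leqslant l$,

$$m_i=\frac1{t_ir_{i-1}r_i},\qquad(p_i^-,p_i^+)=\frac{(g_{i-1},g_i)}{v_i+v_{i-1}},\qquad(q_i^-,q_i^+)=\frac{(g_{i-1},g_i)}{v_i-v_{i-1}} .$$

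From (2.4), we have

$$g_i=m_i\{dv_i-(c-t_i)v_{i-1}\},\qquad g_{i-1}=m_i\{(c-t_i)v_i-dv_{i-1}\}.$$

The difference and the sum of these relations give (3.1). Node $i$ has inflow $1/(2v_{i-1}^2r_{i-1})$ and outflow $1/(2v_i^2r_i)$. Thus the nodes form a chain, and by (2.2) the ratio is $v_0^2/v_l^2=\rho(l)^2$. Furthermore,

$$(t_i^2-\alpha^2)m_i=\frac{t_i-\alpha^2/t_i}{r_{i-1}r_i}$$

changes sign when $i$ is replaced by $l+1-i$, because $t_{l+1-i}=\alpha^2/t_i$. This proves (3.3).

Next, let $l\theta\geqslant K$, so that $l\geqslant2$. The function

$$\delta(t)=\frac{(t-\mu)(L-t)}{t^2-\alpha^2}$$

has a positive minimum $\delta_-$ on $(-\alpha,\alpha)$, at a point $t_-$, and a positive maximum $\delta_+$ on $(\mu,L)$, at a point $t_+$. Each $t_\pm$ is a double root of $\delta_\pm(t^2-\alpha^2)+(t-\mu)(t-L)$. Therefore

$$t_\pm=\frac c{1+\delta_\pm},\qquad\alpha^2\delta_\pm^2-(L\mu-\alpha^2)\delta_\pm+d^2=0 .$$

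It follows that $\delta_->\delta_+$ are the two roots of this quadratic equation. By (2.1),

$$\left(\frac{\sqrt{\delta_-}-\sqrt{\delta_+}}{\sqrt{\delta_-}+\sqrt{\delta_+}}\right)^2=\chi^2,\qquad\text{so that}\qquad\frac{\delta_+}{\delta_-}=\left(\frac{1-\chi}{1+\chi}\right)^2=\rho(l)^2 .$$

Take a sink with $t=t_-$ and $m=1/(\alpha^2-t_-^2)$, followed by a source with $t=t_+$ and $m=1/(t_+^2-\alpha^2)$. This chain satisfies (3.3), and it has inflow $\delta_-/(2d)$ and outflow $\delta_+/(2d)$. □

We can now prove the lower bound.

**Theorem 7.** *Let $l_1,\dots,l_k$ be nonnegative integers with sum $N$, and let $n\geqslant2N+k+3$. For every method of type $k[l_1,\dots,l_k]$, there is a problem* (1.2) *in $\mathbb R^n$ with $\mu I\leqslant A\leqslant LI$, $g\in G_3$ and $x^*\neq0$ such that*

$$\frac{\|x_k-x^*\|}{\|x^*\|}\geqslant c_0\prod_{j=1}^k\rho(l_j)\geqslant c_0\,\rho(N/k)^k,\qquad c_0=1-\sqrt{\frac{\mu-\alpha}{L-\alpha}} . \tag{3.4}$$

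**Proof.** We form a chain from the following parts:

(1) node $0$, a source with $t_0=\alpha+\sqrt{(\mu-\alpha)(L-\alpha)}$ and outflow $1$;

(2) for $j=1,\dots,k$, a block given by Lemma 6 with $l=l_j$, which is empty if $l_j=0$;

(3) a final sink with $t=\alpha$ and inflow $\Pi=\prod\rho(l_j)^2$.

There are at most $N+2$ nodes. The values of $m$ at the two ends are

$$m_0=\frac{2d}{(t_0-\mu)(L-t_0)},\qquad m_{\rm end}=\frac{2d\,\Pi}{(\mu-\alpha)(L-\alpha)} .$$

Let $A$ and $x^*$ be given by Lemma 5, and let $x^{(j)}$ and $y^{(j)}$ be the parts of $x^*$ and $Ax^*$ in the $j$th block. By (3.3), $\|y^{(j)}\|=\alpha\|x^{(j)}\|$. Hence there is a matrix $E_j$, equal to $\alpha$ times a Householder reflection or to $\alpha I$, such that $E_jx^{(j)}=-y^{(j)}$. Put

$$E=\operatorname{diag}(-\alpha,E_1,\dots,E_k,-\alpha),\qquad b=(A+E)x^*=(t_0-\alpha)\sqrt{m_0}\,e_0,$$

where $e_i$ denotes the $i$th coordinate vector. Then $g(x)=Ex-b$ belongs to $G_3$, and $x^*$ solves (1.2).

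We may assume that the method forms exactly $l_j$ products in its $j$th step. Let $V_j$ be the coordinate subspace of node $0$ and the blocks $1,\dots,j$. Then $g$ maps each $V_j$ into itself. Since $A$ is tridiagonal and the $j$th block has at most $l_j$ nodes, $l_j$ successive products starting from $V_{j-1}$ remain in $V_j$. Indeed, a block with $l_j\theta<K$ has exactly $l_j$ nodes, while in a block with $l_j\theta\geqslant K$ the two nodes are not coupled by $A$. Thus Lemma 4 applies with $s=N+k$ and $U_s=V_k$, and the error is at least $\sqrt{m_{\rm end}}$.

On the other hand,

$$(\mu-\alpha)\|x^*\|^2\leqslant((A+E)x^*,x^*)=(t_0-\alpha)m_0 .$$

Hence

$$\frac{m_{\rm end}}{\|x^*\|^2}\geqslant\frac{(t_0-\mu)(L-t_0)}{(L-\alpha)(t_0-\alpha)}\,\Pi=c_0^2\,\Pi,$$

which is the first inequality in (3.4). Finally, put $\sigma(l)=-\log\rho(l)$. Then $\sigma(0)=0$ and

$$\sigma'(l)=2\chi\theta\operatorname{cd}(\min(l\theta,K)). \tag{3.5}$$

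Since cd decreases strictly from $1$ to $0$ on $[0,K]$, the function $\sigma$ is concave and nondecreasing. Jensen's inequality gives the second inequality. □

**Corollary 8.** *Let $l\geqslant1$ be an integer. Let $\epsilon_k$ be the infimum of the worst-case errors on $G_\nu$ of all methods of all types $k[l_1,\dots,l_k]$ with $l_1+\dots+l_k\leqslant kl$. Then there are positive constants $C_1,C_2$, independent of $k$, such that*

$$C_1R_\nu(l)^k\leqslant\epsilon_k\leqslant C_2R_\nu(l)^k .$$

**Proof.** We have $G_3\subset G_2\subset G_1$. By Theorems 3 and 7, it remains to recall why the worst-case error of a method with $k$ values of $g$ is at least a constant times $\gamma_\nu^k$. Take $A=\mu I$, so that the products give no further information.

For $\nu=1,3$, let $S$ be the $n_0\times n_0$ matrix with ones on the subdiagonal and zeros elsewhere. Put

$$E=-\alpha S\quad(\nu=1),\qquad E=-\tfrac12\alpha(S+S^t+\gamma_3e_{n_0}e_{n_0}^t)\quad(\nu=3).$$

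Then $\|E\|\leqslant\alpha$. For $x^*=(\gamma_\nu^{i-1})_{i=1}^{n_0}$, the vector $b=(\mu I+E)x^*$ is a multiple of $e_1$, since $\gamma_1=\alpha/\mu$ and $\gamma_3+1/\gamma_3=2\mu/\alpha$. Apply Lemma 4 to $g(x)=Ex-b$ with $U_i=\operatorname{span}(e_1,\dots,e_i)$. Letting $n_0\to\infty$, we obtain the bound $\gamma_\nu^k$.

For $\nu=2$, we use [2, Corollary 3]. It concerns $(\mu-\alpha)$-strongly convex functions on $\mathbb R^{2k+1}$ with $(\mu+\alpha)$-Lipschitz gradient and a minimizer of norm at most $1$. It states that every deterministic method using $k$ values of the function and its gradient has worst-case distance at least $\chi_0^{1/2}(1-\chi_0)^k$ from the minimizer. The gradient of such a function has the form $\mu x+g(x)$ with $g\in G_2$. □

We now count the operations. Define $\zeta_\nu\in(0,K)$ and $l_\nu^*$ by

$$\chi\operatorname{sn}\zeta_\nu=\frac{1-\gamma_\nu}{1+\gamma_\nu},\qquad l_\nu^*=\lceil\zeta_\nu/\theta\rceil .$$

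**Corollary 9.** (i) *$R_\nu(l)=\gamma_\nu$ if and only if $l\geqslant l_\nu^*$.*

(ii) *$\rho(l)>\rho(1)^l$ for $l>1$, and $\rho(l)\leqslant\rho(1)^{2l/\pi}$ for $l\theta\leqslant K$.*

(iii) *Let $\Lambda_\nu=l_\nu^*\log\rho(1)/\log\gamma_\nu$. If first $L\to\infty$ and then $\alpha\to\mu$, then*

$$\Lambda_1\to1,\qquad\Lambda_2\to\tfrac13\pi,\qquad\Lambda_3\to\tfrac12\pi .$$

**Proof.** Part (i) follows from (1.3). The first inequality in (ii) follows from the strict concavity of $\sigma$ on $[0,K/\theta]$. For the second, we have

$$K=\frac\pi2\sum_{j\geqslant0}\left(\frac{(2j-1)!!}{(2j)!!}\right)^2\chi^{2j}\leqslant\frac\pi2\sum_{j\geqslant0}\frac{\chi^{2j}}{2j+1}=\frac\pi2\,\frac{\operatorname{artanh}\chi}{\chi}.$$

Hence, by concavity and (3.5),

$$\sigma(l)\geqslant\frac{l\theta}K\,2\operatorname{artanh}\chi\geqslant\frac{2l}\pi\,2\chi\theta\geqslant\frac{2l}\pi\,\sigma(1).$$

To prove (iii), let $L\to\infty$. Then $\theta\to0$, $\chi\to\chi_0$ and $\sigma(1)/\theta\to2\chi_0$, so that

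$$\Lambda_\nu\to\frac{\chi_0\zeta}{\operatorname{artanh}(\chi_0\operatorname{sn}\zeta)} .$$

Here the modulus is $\chi_0$, and $\operatorname{sn}\zeta=\chi_0$, $1/(2-\chi_0)$, $1$ for $\nu=1,2,3$, respectively. As $\chi_0\to0$, sn tends to sin, and $\zeta$ tends to $0$, $\frac16\pi$, $\frac12\pi$. The limits of $\zeta/\sin\zeta$ are as stated. □

Thus $l_\nu^*$ inner iterations give the best outer factor, and further ones do not improve it. If $\rho(1)>\gamma_\nu$, this choice needs $\Lambda_\nu>1$ times as many products per digit as the choice $l=1$, which needs the fewest.

**Remark 10.** In Theorem 7, the bounds $l_j$ are prescribed in advance. Any stopping test is allowed within these bounds. We do not claim (3.4) when only the total $N$ is bounded and the method distributes the products adaptively.

In that case the lower bound of order $\gamma_\nu^k$ remains valid. So does the bound $c_0\rho(1)^N$: for a chain with $N$ blocks of length $1$ we have $E=-\alpha I$, and Lemma 4 applies to every order of the calls. Hence an adaptive method with $N\leqslant kl$ has a convergence factor of at least

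$$\max\{\gamma_\nu,\rho(1)^l\}\geqslant R_\nu(\lceil\tfrac12\pi l\rceil),$$

by Corollary 9(ii). Apart from rounding, adaptivity can therefore save at most a factor $\frac12\pi$ in the number of inner iterations.

**Remark 11.** Let $M$ be a fixed symmetric positive definite preconditioner. Suppose that $\mu M\leqslant A\leqslant LM$ and $\|g(x)-g(y)\|_{M^{-1}}\leqslant\alpha\|x-y\|_M$. The substitution $\tilde x=M^{1/2}x$ reduces this case to $M=I$, and each call is then accompanied by one solve with $M$. Hence (1.4) is the best factor that these inequalities can guarantee for methods of the types considered. The lower bound does not exclude faster methods which use additional structure, such as the five-point pattern of $A$ or a diagonal $g$.

## 4. A numerical example

**Example 12.** Consider the Dirichlet problem for $-\Delta u-|u|=f$ on the unit square, as in [1, Example 7]. The five-point formula with mesh size $h$, multiplied by $h^2$, gives (1.2) with $n=(h^{-1}-1)^2$, $g\in G_2$ and

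$$\mu=8\sin^2\tfrac12\pi h,\qquad L=8\cos^2\tfrac12\pi h,\qquad\alpha=h^2 .$$

Table 1 gives rounded values of the formulas above.

Table 1
Convergence factors and the number $l_2^*$ of inner iterations

| $n$ | 9 | 49 | 225 | 961 | 3969 |
|---|---|---|---|---|---|
| $\rho(1)$ | 0.424 | 0.675 | 0.825 | 0.909 | 0.953 |
| $\gamma_2$ | 0.052 | 0.050 | 0.050 | 0.049 | 0.049 |
| $l_2^*$ | 4 | 9 | 17 | 34 | 68 |

For $n=3969$, the iteration (2.6), (2.7) with 68 products per value of $g$ converges for every $f$ with the factor $\gamma_2\approx0.049$ per outer step, without a preconditioner and without inner products. By Corollary 8, no method of type $k[67,\dots,67]$ guarantees this factor on the whole class $G_2$ with the same $\alpha,\mu,L$, and no larger number of inner iterations guarantees a smaller one.
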